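\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Optimal Sample Complexity of Learning Parametric Quantum Circuits from Single Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample complexity bounds for parametric quantum circuits usually assume that the empirical risk can be evaluated, which takes many copies of every training state. We determine the sample complexity when only one copy of each unknown input state and of its output is available. To learn an $n$-qubit circuit with $G$ local gates to mean trace distance $\epsilon$, under an arbitrary input distribution and with constant confidence, $\Theta(G\ln(nG)/\epsilon^2)$ samples are necessary and sufficient, for $G$ up to $2^{\Omega(n)}$. For the root mean square distance the upper bound also holds agnostically. If the training states are known exactly, the sample complexity of learning a circuit with $n^c$ gates falls to $\Theta((n^c\ln n+\ln\frac1\delta)/\epsilon)$, and every empirical risk minimizer attains it. We also show that states prepared by $G$ gates have copy complexity $\Theta(G\ln G/\epsilon^2)$. The main tool is an operator-valued prior built from the Kac--Rice density of critical points.
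\end{abstract}

\section{Introduction}

Parametric quantum circuits are among the most widely used models in quantum machine learning \cite{Biamonte,Cerezo}. Their training data are often quantum states, which are costly to produce and are disturbed by measurement. It is therefore important to know how many training states are needed, and how many copies of each.

The probably approximately correct (PAC) model \cite{Valiant} makes this question precise. Cai, Ye and Deng \cite{Cai} proved that $n$-qubit circuits with $G=n^c$ local gates are PAC learnable by empirical risk minimization from
\begin{equation}\label{cyd}
O\Big(\frac1{\epsilon^2}\Big(n^{c+1}\ln\frac n\epsilon+\ln\frac1\delta\Big)\Big)
\end{equation}
input--output pairs. The chaining bounds of Caro \textit{et al.} \cite{Caro} reduce the leading term to $G\ln(nG)/\epsilon^2$. Both results count distinct pairs and allow unlimited use of each one. Works that do count copies assume classically known inputs \cite{Chung,Fanizza} or inputs chosen by the learner \cite{Zhao}. For unknown quantum inputs one can apply algorithms that select the best of finitely many observables \cite{BO,COPW} to a net of circuits. The optimal such algorithm, due to Chen \textit{et al.} \cite{COPW}, then gives $O(G\ln(nG/\epsilon)/\epsilon^4)$ pairs.

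In this paper, we find the sample complexity up to constant factors. Let $\nu_k$ be the number of pairs needed to learn an unknown circuit when $k$ copies of each pair are supplied, where $k=\infty$ is the setting of Ref.~\cite{Cai}. We prove that
\[
\nu_1(\epsilon,\tfrac13)=\Theta\Big(\frac{G\ln(nG)}{\epsilon^2}\Big),
\qquad\text{and, for }G=n^c,\qquad
\nu_\infty(\epsilon,\delta)=\Theta\Big(\frac{n^c\ln n+\ln\frac1\delta}{\epsilon}\Big).
\]
Thus a single copy already achieves the bound previously proved with unlimited copies, and unlimited copies save a further factor $1/\epsilon$. For $G=n^c$ and $k$ polynomial in $n$, we obtain the whole trade-off,
\begin{equation}\label{tradeoff}
\nu_k(\epsilon,\tfrac13)=\Theta\Big(n^c\ln n\,\Big(\frac1\epsilon+\frac1{k\epsilon^2}\Big)\Big).
\end{equation}
The same methods close the logarithmic gap left in Ref.~\cite{Zhao} for learning states of bounded gate complexity.

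\section{Results}

\subsection{Notations and the general setting}

Fix a constant $b\ge2$ and let $n\ge b$. The concept class $\cC$ consists of the $n$-qubit circuits with at most $G$ unitary gates, each acting on at most $b$ qubits. Global phases are ignored. Implied constants depend only on $b$, and also on the exponents when we specialize to polynomial $G$ or $k$.

The loss is the trace distance $\cL(y,y')=\sqrt{1-|\braket{y|y'}|^2}$ between pure states. For a distribution $P$ on pairs $(x,y)$ of $n$-qubit pure states, the risk and the root mean square risk of a circuit $V$ are
\[
R(V)=\E_P\,\cL(y,Vx),\qquad R_2(V)=\big(\E_P\,\cL(y,Vx)^2\big)^{1/2}\ \ge\ R(V).
\]
We call $P$ \emph{realizable} if $y=Cx$ almost surely for some $C\in\cC$. The training pairs $(x_i,y_i)$, $i=1,\dots,m$, are drawn independently from $P$. In the \emph{$k$-copy model} the learner receives only the state $\bigotimes_i(\ket{x_i}\ket{y_i})^{\otimes k}$ and may perform any measurement on it. For $k=\infty$ it receives exact classical descriptions of the pairs, so it can evaluate the empirical risk $\hat R(V)=\frac1m\sum_i\cL(y_i,Vx_i)$.

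\begin{definition}[Sample complexity]
$\nu_k(\epsilon,\delta)$ is the least $m$ for which some learner in the $k$-copy model outputs, for every realizable $P$, a hypothesis of risk at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

Our learners output circuits in $\cC$. Our lower bounds allow the hypothesis to be any classically described map between pure states.

We parametrize $\cC$ by angles in $\T=\mathbb R/2\pi\mathbb Z$. A $b$-qubit gate is a product of $O(1)$ CNOT and single-qubit gates \cite[Section 4.5.2]{NC}, hence of $O(1)$ rotations $e^{-\ii\theta W/2}$ about Pauli strings $W$. A fixed sequence of rotations that runs through all $b$-qubit Pauli strings $O(1)$ times therefore represents exactly the $b$-qubit gates. After listing the possible positions of the gates, we obtain
\begin{equation}\label{param}
\cC=\{V(\theta):\theta\in\Theta\},\qquad \Theta=\{1,\dots,N\}\times\T^D,\qquad N\le n^{bG},\quad D=O(G).
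\end{equation}
On each of the $N$ tori, the entries of $V\otimes\overline V$ are trigonometric polynomials of degree at most one in each angle.

\subsection{Learning with polynomial loss observables}

Our single-copy learner is an instance of a general result on minimizing over a continuous family of noncommuting observables.

\begin{theorem}\label{general}
Let $\Theta=\{1,\dots,N\}\times\T^D$ with $D\geq1$. Let $0\le A(\theta)\le I$, $\theta\in\Theta$, be matrices whose entries are trigonometric polynomials of degree at most $\Delta\ge1$ in each angle. Put $K=\ln N+D\ln(4D\Delta)$. For every $m$ there is a measurement on $m$ copies of an unknown state $\rho$ whose outcome $\hat\theta\in\Theta$ satisfies
\[
\sqrt{\E f(\hat\theta)}\le\sqrt{f_*}+O\big(\sqrt{K/m}\big),\qquad\text{where } f(\theta)=\tr\rho A(\theta),\quad f_*=\min_\Theta f .
\]
The implied constant is universal.
\end{theorem}

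\begin{proof}
The idea is as follows. A fixed net of $\Theta$ must be refined as $m$ grows, which costs a factor $\ln m$. In contrast, a randomly perturbed version of $f$ has only $e^{O(K)}$ critical points, whatever $m$ is, and one of them nearly minimizes $f$. The density $w$ of these critical points is therefore a good prior. It depends on $\rho$, and the measurements that estimate it at different points are incompatible. We never perform these measurements. Instead we turn each of them into an operator $\tau(\theta)$ and use the operators themselves as the prior.

We now give the details. Since $K\ge1$, it suffices to prove the bound using $5m$ copies. Put $\sigma=\rho^{\otimes m}$ and
\begin{equation}\label{defu}
u(\theta)=\sqrt{mf(\theta)+1}-\sqrt{mf_*+1}.
\end{equation}
Propositions \ref{mass} and \ref{prior} in Appendix A provide a function $w>0$, jointly continuous in $(\theta,\rho)$, and operators $\tau(\theta)>0$ on $m$ copies, independent of $\rho$. For a universal constant $a$ they satisfy
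\begin{gather*}
\int_\Theta w\le e^{aK},\qquad \int_\Theta w\,e^{-u^2/4}\ge e^{-aK},\\
\tr\sigma\tau(\theta)\le e^{aK}w(\theta),\qquad \tr\sigma\ln\tau(\theta)\ge\ln w(\theta)-aK .
\end{gather*}
By compactness, the Riemann sums of both integrals converge uniformly in $\rho$. So there is a finite grid $Z\subset\Theta$, independent of $\rho$, with $\sum_Zwe^{-u^2/4}\ge\frac12e^{-2aK}\sum_Zw$. The size of $Z$ plays no role. Let $Z_*$ be the set of grid points with $e^{-u^2/4}\ge\frac14e^{-2aK}$. Then $\sum_{Z_*}w\ge\frac14e^{-2aK}\sum_Zw$, and $\sqrt f\le\sqrt{f_*}+O(\sqrt{K/m})$ on $Z_*$.

Apply Proposition \ref{weights} in Appendix B with $\pi$ proportional to $w$ on $Z_*$ and zero elsewhere. The quantity $\mathcal K$ defined there is at most
\[
2aK+\ln\frac{\sum_Zw}{\sum_{Z_*}w}\le4aK+\ln4 .
\]
Let $\eta$ be a large enough universal multiple of $\sqrt{K/m}$, so that in particular $\eta^2\ge1/m$, and let $F=(\sqrt{f_*}+\eta)^2$. For each $\lambda\in(0,\frac12]$ we obtain a measurement on $2m$ copies with
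\begin{equation}\label{lam}
\E f(\hat\theta)\le(1+\lambda)F+\eta^2/\lambda .
\end{equation}

It remains to choose $\lambda$ without knowing $f_*$. A first run with $\lambda=\frac12$ gives $\theta'$ with $\E f(\theta')\le4F$. Measure $\{A(\theta'),I-A(\theta')\}$ on $m$ fresh copies and let $X$ count the first outcome. Put $s^2=X/m+4\eta^2$, so that $\E s^2\le8F$. A binomial variable with success probability $p$ satisfies $\E[mp/(X+1)]\le1$. Hence $\E[f_*/s^2]\le1$ and $\E[F/s^2]\le\frac52$. Run the measurement again on fresh copies with $\lambda=\eta/s$. By (\ref{lam}) and Jensen's inequality,
\[
\E f(\hat\theta)\le F+\eta\,\E[F/s+s]\le F+5\eta\sqrt F\le(\sqrt{f_*}+4\eta)^2. \qedhere
\]
\end{proof}

\subsection{PAC learnability of \texorpdfstring{$\cC$}{C}}

\begin{theorem}\label{copies}
\begin{enumerate}
\item From one copy of each of $m$ pairs, a learner can output $\hat C\in\cC$ such that, for every distribution $P$,
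\[
\E R_2(\hat C)\le\min_{V\in\cC}R_2(V)+O\big(\sqrt{G\ln(nG)/m}\big).
\]
\item For finite $k$ and $\bar k=\min\{k,\lceil1/\epsilon\rceil\}$,
\[
\nu_k(\epsilon,\tfrac13)=O\Big(G\ln(nG\bar k)\Big(\frac1\epsilon+\frac1{k\epsilon^2}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the swap test as the loss observable. The projector $\Pi_V=(V^\dagger\otimes I)\frac{I+\mathrm{SWAP}}2(V\otimes I)$ has expectation $1-\cL(y,Vx)^2/2$ in the state $\ket x\ket y$. Averaged over the draw of the pairs, the training set is $\rho^{\otimes m}$ with $\rho=\E_P(\ket x\!\bra x\otimes\ket y\!\bra y)^{\otimes k}$. Apply Theorem \ref{general} to $A(\theta)=I-\Pi_{V(\theta)}^{\otimes k}$. By (\ref{param}), we may take $\Delta=k$ and $K=O(G\ln(nGk))$. For $k=1$ we have $f=R_2^2/2$, which proves part one.

For part two, discard copies so that $k=\bar k$. For $\ell\in[0,1]$, the number $g=1-(1-\ell^2/2)^k$ is at least $1-e^{-k\ell^2/2}\ge\frac13\min\{1,k\ell^2\}$. Thus $\ell\le3g+\sqrt{3g/k}$, and averaging gives $R\le3f+\sqrt{3f/k}$. For realizable $P$ we have $f_*=0$, so $\E R(\hat C)=O(K/m+\sqrt{K/(km)})$. Markov's inequality finishes the proof.
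\end{proof}

To reach confidence $1-\delta$ in part one, run the learner $L=\lceil\log_2(2/\delta)\rceil$ times and compare the candidates by fresh swap tests. This gives excess $R_2$ at most $\epsilon$ from $O((G\ln(nG)+L)L/\epsilon^2)$ pairs.

No single-copy learner has a similar agnostic guarantee for $R$, even on one qubit. Let $x=\ket0$, and let $y$ be uniform either on $\{\ket0,\ket1\}$ or on $\{\ket+,\ket-\}$. The two training sets have the same density matrix. A prediction with Bloch vector $r$ has risk $\frac12(1+\sqrt{1-r_z^2})^{1/2}$ in the first case and $\frac12(1+\sqrt{1-r_x^2})^{1/2}$ in the second. At least one of these exceeds the optimum $\frac12$ by more than $0.15$.

We next consider exactly known data. Here the guarantee is stronger than small risk: the learned circuit is exactly correct on most inputs.

\begin{theorem}\label{exact}
Let $P$ be realizable by $C\in\cC$, and let
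\[
m\ge\frac2\epsilon\Big(\ln N+D\ln(4D)+\ln\frac1\delta\Big)=O\Big(\frac{G\ln(nG)+\ln\frac1\delta}\epsilon\Big).
\]
With probability at least $1-\delta$, every empirical risk minimizer $\hat C\in\cC$ satisfies
\[
R(\hat C)\le\Prb_x\big(\cL(Cx,\hat Cx)\ne0\big)\le\epsilon.
\]
\end{theorem}

\begin{proof}
We follow the irreducible components of the set of consistent parameters as the samples arrive. Fix one torus in (\ref{param}) and write $z_j=e^{\ii\theta_j}$. Then $p_x(z)=z_1\cdots z_D\,\cL(Cx,V(\theta)x)^2$ is a polynomial of degree at most $2D$. Call an irreducible variety $Y\subseteq\mathbb C^D$, possibly a point, \emph{bad} if $\Prb_x(p_x\not\equiv0\text{ on }Y)>\epsilon$. An irreducible variety that contains a bad point is bad.

Start with the list consisting of $\mathbb C^D$ if it is bad, and with the empty list otherwise. When $x_t$ arrives, replace each listed $Y$ on which $p_{x_t}\not\equiv0$ by the bad components of $Y\cap\{p_{x_t}=0\}$. By induction, every bad common zero of $p_{x_1},\dots,p_{x_t}$ lies in a listed variety.

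Let $\Phi_t$ be the sum of $(4D)^{\dim Y}\deg Y$ over the list. By Lemma \ref{bezout} in Appendix A, a replacement reduces the contribution of $Y$ by at least one half. Each listed $Y$ is replaced with probability more than $\epsilon$, so $\E\Phi_m\le(4D)^De^{-\epsilon m/2}$. A nonempty list has $\Phi_m\ge1$. Summing over the tori, a bad common zero exists with probability at most $N(4D)^De^{-\epsilon m/2}\le\delta$. Finally, $\hat R(C)=0$, so every minimizer is a common zero.
\end{proof}

\subsection{Optimality of the bounds}

\begin{theorem}\label{lower}
There are constants $G_0,c_0,\epsilon_0>0$ such that, for $G_0\le G\le2^{c_0n}$, $\epsilon\le\epsilon_0$, $\delta\le\frac13$ and $1\le k\le\infty$,
\[
\nu_k(\epsilon,\delta)=\Omega\Big(\frac{G\ln n+\ln\frac1\delta}{\epsilon}+\frac{G\ln(nG)}{k\epsilon^2}\Big).
\]
\end{theorem}

\begin{proof}
We hide logarithmically many bits in each gate and let each input probe only one of them. A \emph{phase family of length $M$} consists of distinct $(n-1)$-qubit computational basis states, labelled $\ket1,\dots,\ket M$ and called addresses, and a random circuit $C$ with at most $G/2$ gates such that
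\[
C\ket a\ket0=\ket a\ket0,\qquad C\ket a\ket1=e^{\ii\phi_a}\ket a\ket1 .
\]
We require that the conditional law of $\phi_a$, given $\phi_1,\dots,\phi_{a-1}$, is invariant under adding $\pi$. Proposition \ref{families} in Appendix C gives a family with $M=\Omega(G\ln n)$ and phases in $\{0,\pi\}$, and a family with $M=\Omega(G\ln G)$.

For $0<\alpha\le\pi/4$ let $x_a=\ket a(\cos\alpha\ket0+\sin\alpha\ket1)$. Call a hypothesis $h$ \emph{successful} if $\frac1M\sum_a\cL(Cx_a,h(x_a))\le\frac1{10}\sin2\alpha$. A successful $h$ has loss at most $\frac25\sin2\alpha$ on at least $3M/4$ addresses. Adding $\pi$ to $\phi_a$ moves $Cx_a$ by trace distance $\sin2\alpha$. For fixed $h$, each address therefore has such a small loss with conditional probability at most $\frac12$. By the Azuma--Hoeffding inequality, a fixed $h$ is successful with probability at most $e^{-M/8}$.

Let $\chi$ be the mutual information between $\phi$ and the learner's output. By Fano's inequality, the learner is successful with probability at most $8(\chi+\ln2)/M$. For $G_0$ large, success probability $\frac23$ thus requires
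\begin{equation}\label{fano}
\chi\ge M/20 .
\end{equation}

\emph{The term $G\ln(nG)/(k\epsilon^2)$.} Use the longer family, take $\sin2\alpha=10\epsilon$, and let the input be a uniformly random $x_a$. Reveal the addresses to the learner, and suppose that $a$ occurs $t_a$ times. The corresponding $kt_a$ outputs lie in a symmetric subspace, which has a basis labelled by the number of last qubits equal to $1$. This number has mean $kt_a\sin^2\alpha$. A random nonnegative integer of mean $s$ has entropy at most $H(s)=(1+s)\ln(1+s)-s\ln s$. Holevo's bound \cite[Theorem 12.1]{NC}, dephasing in the above basis, subadditivity and the concavity of $H$ give
\[
\chi\le\sum_a\E H(kt_a\sin^2\alpha)\le M\,H(km\sin^2\alpha/M).
\]
Since $H(s)\to0$ as $s\to0$, (\ref{fano}) forces $m=\Omega(M/(k\epsilon^2))$.

\emph{The term $G\ln n/\epsilon$.} Use the first family with $\alpha=\pi/4$. Let the input be a uniformly random $x_a$ with probability $10\epsilon$, and $\ket1\ket0$ otherwise. Even exact data reveal at most $10\epsilon m$ bits about $\phi$ on average, so (\ref{fano}) forces $m=\Omega(M/\epsilon)$.

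\emph{The term $\ln(1/\delta)/\epsilon$.} Let $C$ be the identity or a Pauli $Z$ on the last qubit. Let the input be $\ket{0\cdots0}\ket+$ with probability $3\epsilon$, and the all-zero state otherwise. No hypothesis has risk at most $\epsilon$ for both circuits, so $\delta\ge\frac12(1-3\epsilon)^m$.
\end{proof}

Theorems \ref{copies}--\ref{lower} give the formulas for $\nu_1$ and $\nu_\infty$ in the introduction, as well as (\ref{tradeoff}). They also lead to a sharp result for states.

\begin{corollary}\label{states}
Let $G_0\le G\le2^{c_0n}$ and $\epsilon\le\epsilon_0/2$. Learning an unknown state $\psi=C\ket{0^n}$, $C\in\cC$, to trace distance $\epsilon$ with probability $\frac23$ takes $\Theta(G\ln G/\epsilon^2)$ copies.
\end{corollary}

\begin{proof}
For the upper bound we first locate the relevant qubits, as in Ref.~\cite{Zhao}. Measure $m$ copies in the computational basis, and let $W$ be the set of qubits on which a $1$ appears. Let $p$ be the probability that a further copy shows a $1$ outside $W$. The circuit touches at most $bG$ qubits, so among $m+1$ outcomes at most $bG$ have a $1$ where all the others have $0$. Hence $\E p\le bG/m$.

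Fix $W'\supseteq W$ of size $\min\{n,bG\}$. Some permutation of the qubits outside $W$ moves the whole circuit into $W'$, and it changes $\psi$ by at most $2\sqrt p$ in norm. Apply Theorem \ref{general} to $m$ fresh copies, with $A=I-V\ket{0^n}\!\bra{0^n}V^\dagger$ and $V$ ranging over $G$-gate circuits on $W'$. Here $f$ is the squared trace distance, $f_*\le4p$ and $K=O(G\ln G)$. The expected error is $O(\sqrt{G\ln G/m})$.

For the lower bound, use the second phase family with $\sin2\alpha=20\epsilon$. By Proposition \ref{families}, the state $\psi_C=M^{-1/2}\sum_aCx_a$ can be prepared with $G$ gates. For two circuits of the family, $\braket{\psi_C|\psi_{C'}}$ is the average of $\braket{Cx_a|C'x_a}$. Jensen's inequality then gives $\cL(\psi_C,\psi_{C'})\ge\frac1M\sum_a\cL(Cx_a,C'x_a)$. Rounding an $\epsilon$-accurate estimate to the nearest $\psi_{C'}$ therefore yields a successful hypothesis $C'$. The state $\psi_C^{\otimes m}$ lies in the symmetric subspace built on $M^{-1/2}\sum_a\ket a\ket0$ and the $M$ vectors $\ket a\ket1$. The occupation numbers of the latter label a basis, and each has mean $m\sin^2\alpha/M$. So $\chi\le MH(m\sin^2\alpha/M)$, and (\ref{fano}) gives $m=\Omega(M/\epsilon^2)$.
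\end{proof}

We now compare these results with the closest earlier work. First, Refs.~\cite{Cai,Caro} bound the gap between risk and empirical risk, which leads to the rate $\epsilon^{-2}$ for $k=\infty$. For realizable data, a net and a multiplicative Chernoff bound would give $O(G\ln(nG/\epsilon)/\epsilon)$. Theorem \ref{exact} has no factor $\ln(1/\epsilon)$ and controls exact agreement, which a net cannot do. Its use of B\'ezout's inequality is in the spirit of Heintz and Schnorr \cite{HS}. We make no new claim about the risk $R$ for non-realizable exact data.

Second, Chung and Lin \cite{Chung} and Fanizza \textit{et al.} \cite{Fanizza} learn from single copies of the outputs, but their measurements depend on classically known inputs. Zhao \textit{et al.} \cite{Zhao} learn circuits from chosen queries, with error measured on Haar-random or locally scrambled inputs. For states they prove $\tilde\Theta(G/\epsilon^2)$, and Corollary \ref{states} determines the hidden logarithms.

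Third, Chen \textit{et al.} \cite[Theorem A.2]{COPW} select among $N$ observables with expected regret $\sqrt{\ln N/(2m)}$. They measure an initial segment of the copies and use the next copy as a holdout in the analysis. Proposition \ref{weights} has the same structure, which is that of the classical progressive mixture rule \cite{Catoni}. Its measurement is the logarithmic-derivative decoder of Beigi and Tomamichel \cite{BT}. Removing a logarithm by localizing the prior is also a classical idea \cite{AC}. The new ingredients here are the use of the critical-point density as the prior and its realization by noncommuting operators.

All our bounds concern samples only. The measurement in Theorem \ref{general} is collective, and we give no efficient implementation. Under cryptographic assumptions, learning general circuits requires superpolynomial time \cite{Zhao}.

\section{Discussion}

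Theorem \ref{general} uses nothing about circuits except the degree of the loss observable. It applies to any model with $T\ge2$ trainable local unitary gates, arbitrary fixed channels between them and a bounded loss observable. For such models it attains in expectation the rate $\sqrt{T\ln T/m}$ of Ref.~\cite{Caro} from one copy of each training state. When the loss is nonnegative and its minimum is zero, the rate improves to $T\ln T/m$.

Three questions remain open. For finite $k$ we have not determined the optimal dependence on $\delta$. We do not know whether the factor $\bar k$ inside the logarithm of Theorem \ref{copies} is needed. For $k=\infty$ and superpolynomial $G$, there is a gap between $G\ln n$ and $G\ln G$.

In summary, one copy of each of $\Theta(G\ln(nG)/\epsilon^2)$ training pairs is necessary and sufficient to PAC learn a circuit with $G$ gates. For circuits of polynomial size, exact knowledge of the pairs reduces their number by a factor of order $1/\epsilon$, and by no more.

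\begin{thebibliography}{99}
\bibitem{Biamonte} J. Biamonte \textit{et al.}, Quantum machine learning, Nature \textbf{549}, 195 (2017).
\bibitem{Cerezo} M. Cerezo \textit{et al.}, Variational quantum algorithms, Nat. Rev. Phys. \textbf{3}, 625 (2021).
\bibitem{Valiant} L. G. Valiant, A theory of the learnable, Commun. ACM \textbf{27}, 1134 (1984).
\bibitem{Cai} H. Cai, Q. Ye and D.-L. Deng, Sample complexity of learning parametric quantum circuits, arXiv:2107.09078.
\bibitem{Caro} M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio and P. J. Coles, Generalization in quantum machine learning from few training data, Nat. Commun. \textbf{13}, 4919 (2022).
\bibitem{Chung} K.-M. Chung and H.-H. Lin, Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem, TQC 2021.
\bibitem{Fanizza} M. Fanizza, Y. Quek and M. Rosati, Learning quantum processes without input control, arXiv:2211.05005.
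\bibitem{Zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, Learning quantum states and unitaries of bounded gate complexity, arXiv:2310.19882.
\bibitem{BO} C. B\u{a}descu and R. O'Donnell, Improved quantum data analysis, STOC 2021.
\bibitem{COPW} S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686.
\bibitem{NC} M. A. Nielsen and I. L. Chuang, \textit{Quantum Computation and Quantum Information} (Cambridge University Press, 2000).
\bibitem{HS} J. Heintz and C.-P. Schnorr, Testing polynomials which are easy to compute, STOC 1980.
\bibitem{Catoni} O. Catoni, \textit{Statistical Learning Theory and Stochastic Optimization} (Springer, 2004).
\bibitem{BT} S. Beigi and M. Tomamichel, Lower bounds on error exponents via a new quantum decoder, IEEE Trans. Inf. Theory (2024).
\bibitem{AC} J.-Y. Audibert and O. Catoni, Risk bounds in linear regression through PAC-Bayesian truncation, arXiv:0902.1733.
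\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, Theor. Comput. Sci. \textbf{24}, 239 (1983).
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \textit{Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009).
\bibitem{HP} F. Hansen and G. K. Pedersen, Jensen's operator inequality, Bull. London Math. Soc. \textbf{35}, 553 (2003).
\bibitem{Lupanov} O. B. Lupanov, A method of circuit synthesis, Izv. VUZ Radiofiz. \textbf{1}, 120 (1958).
\bibitem{Lindstrom} B. Lindstr\"om, On a combinatorial problem in number theory, Canad. Math. Bull. \textbf{8}, 477 (1965).
\bibitem{Babbush} R. Babbush \textit{et al.}, Encoding electronic spectra in quantum circuits with linear T complexity, Phys. Rev. X \textbf{8}, 041015 (2018).
\end{thebibliography}

\appendix

\section{The operator prior}

We work in the setting of Theorem \ref{general}. The two lemmas below are standard, and the propositions are proved here.

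\begin{lemma}[B\'ezout's inequality \cite{Heintz}]\label{bezout}
Let $Y\subseteq\mathbb C^D$ be an irreducible variety and $p$ a polynomial that does not vanish identically on $Y$. The irreducible components of $Y\cap\{p=0\}$, if any, have dimension $\dim Y-1$, and their degrees sum to at most $\deg p\cdot\deg Y$. Moreover, $D$ polynomials of degree at most $r$ have at most $r^D$ isolated common zeros in $\mathbb C^D$.
\end{lemma}

\begin{lemma}[Kac--Rice formula; see \cite{AW}, Chapter 6]\label{kacrice}
Let $h=\sum_jg_jh_j$ be a finite sum, where the $h_j$ are smooth real functions on $\T^D$ and $g$ is a standard Gaussian vector. Suppose that $\nabla h(\theta)$ has a density $p_\theta$ for every $\theta$. Then almost surely all critical points of $h$ are nondegenerate, and for every closed set $E$ of pairs $(\theta,g)$,
\[
\E\,\#\{\theta:\nabla h(\theta)=0,\ (\theta,g)\in E\}=\int_{\T^D}p_\theta(0)\,\E\big[|\det\nabla^2h(\theta)|\,\mathbf 1_E(\theta,g)\,\big|\,\nabla h(\theta)=0\big]\,d\theta .
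\]
\end{lemma}

Let $q=D+D(D+1)/2$. For a smooth function $h$, let $Jh=(\partial_ih;\ \partial_i\partial_jh,\ i\le j)$ be the list of its $q$ first and second derivatives. We write points of $\mathbb R^q$ as $(X,Y)$, with $X\in\mathbb R^D$ and $Y$ the upper triangle of a symmetric matrix, whose determinant we denote by $\det Y$. For a positive definite $q\times q$ matrix $Q$ with upper left $D\times D$ block $Q^\nabla$, define
\[
\kappa(Q)=(\det Q^\nabla)^{-1/2}\max\big\{|\det Y|:(0,Y)^{\mathsf T}Q^{-1}(0,Y)\le1\big\}>0 .
\]
Let $d(Q,Q')$ be the least $t\ge1$ with $Q/t\le Q'\le tQ$. It obeys a multiplicative triangle inequality. Passing from $Q$ to $Q'$ changes each of the two factors of $\kappa$ by a factor of at most $t^{D/2}$, so
\begin{equation}\label{lip}
\kappa(Q')\le d(Q,Q')^D\,\kappa(Q).
\end{equation}

For $v\in\mathbb R^q$ let $A_v=v\cdot JA(\theta)$, which is Hermitian. Bernstein's inequality for trigonometric polynomials gives $\|A_v\|\le B|v|$ with $B=\sqrt q\,\Delta^2$. We identify quadratic forms with symmetric matrices and set, for $r\ge1$,
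\[
Q_r(v)=r^2(\tr\rho A_v)^2+r\tr\rho A_v^2+B^2|v|^2,\qquad w(\theta)=\kappa(Q_m).
\]
By (\ref{lip}), $w$ is jointly continuous in $(\theta,\rho)$. We also have
\begin{equation}\label{scale}
B^2I\le Q_1\le3B^2I,\qquad Q_r\le Q_{tr}\le t^2Q_r\quad(t\ge1).
\end{equation}

The first proposition shows that $\kappa$ approximates the Kac--Rice integrand.

\begin{proposition}\label{gauss}
Let $(X,Y)$ be a centered Gaussian vector with covariance $\Sigma>0$, and let $p$ be the density of $X$. Then
\[
e^{-2D}\kappa(\Sigma)\le p(0)\,\E\big[|\det Y|\,\big|\,X=0\big]\le p(0)\,\E\big[|\det Y|^2\,\big|\,X=0\big]^{1/2}\le(q+D)^{D/2}\kappa(\Sigma).
\]
\end{proposition}

\begin{proof}
We have $p(0)=(2\pi)^{-D/2}(\det\Sigma^\nabla)^{-1/2}$. Given $X=0$, the density of $Y$ is proportional to $\exp(-\frac12(0,Y)^{\mathsf T}\Sigma^{-1}(0,Y))$. So $Y=Tg$, where $g$ is standard Gaussian in $\mathbb R^{q-D}$ and the linear map $T$ takes the unit ball onto the ellipsoid in the definition of $\kappa(\Sigma)$. The polynomial $F(g)=\det(Tg)$ is homogeneous of degree $D$. Let the unit vector $v$ maximize $|F|$ on the ball. The upper bound follows from $|F(g)|\le|F(v)||g|^D$ and $\E|g|^{2D}\le(q+D)^D$.

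For the lower bound, write $g=g^\perp+tv$ and condition on $g^\perp$. Then $F(g)=F(v)\prod_{j=1}^D(t-t_j)$ for some $t_j\in\mathbb C$. The density of $t$ is at most $\frac12$, so $\E\ln|t-t_j|\ge\frac12\int_{-1}^1\ln|s|\,ds=-1$. Jensen's inequality gives $\E|F(g)|\ge e^{-D}|F(v)|$. Finally, $\sqrt{2\pi}<e$.
\end{proof}

\begin{proposition}\label{mass}
With $u$ as in (\ref{defu}), $\int_\Theta w\le e^{O(K)}$ and $\int_\Theta we^{-u^2/4}\ge e^{-O(K)}$. The integrals use Lebesgue measure on each torus.
\end{proposition}

\begin{proof}
Fix one torus. All Gaussian coefficients below are standard and independent. Let $\xi(\theta)$ be a Gaussian linear combination of the real and imaginary parts of the entries of $A(\theta)\sqrt\rho$. Then $\Var\xi=\tr\rho A^2\le f$ and $\Var(v\cdot J\xi)=\tr\rho A_v^2$. Let
\[
\xi_0(\theta)=\frac1D\sum_l\big(g_l\cos(l\cdot\theta)+g_l'\sin(l\cdot\theta)\big),
\]
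where $l$ runs over the unit vectors $e_i$ and the sums $e_i+e_j$, $i<j$. Then $\Var\xi_0\le1$. For $v=(v_i;v_{ij})$,
\[
D^2\Var(v\cdot J\xi_0)=\sum_i(v_i^2+v_{ii}^2)+\sum_{i<j}\big[(v_i+v_j)^2+(v_{ii}+v_{jj}+v_{ij})^2\big],
\]
which lies between $|v|^2/(3D)$ and $3D|v|^2$. With one more Gaussian coefficient $\gamma$, put
\[
\zeta=\sqrt m\,\xi+\xi_0,\qquad h=\gamma mf+\zeta .
\]
The covariance $\Sigma$ of $Jh(\theta)$ differs from $Q_m$ only in the last term, and $d(\Sigma,Q_m)\le3D^3B^2$. By (\ref{lip}), $\kappa(\Sigma)$ and $w(\theta)$ agree up to a factor $e^{O(K)}$.

In the variables $z_j=e^{\ii\theta_j}$, the functions $(z_1\cdots z_D)^\Delta\partial_ih$ are polynomials of degree at most $2D\Delta$. A nondegenerate critical point of $h$ is a nonsingular, hence isolated, common zero. By Lemma \ref{bezout}, there are at most $(2D\Delta)^D$ of them. Lemma \ref{kacrice} and Proposition \ref{gauss} now give $\int_{\T^D}w\le e^{O(K)}$. Summing over the $N$ tori proves the first claim.

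For the second claim, take a torus that contains a minimizer $\theta_*$ of $f$. Let $E$ be defined by the inequality
\[
\zeta(\theta_*)-\zeta(\theta)\ge m(f(\theta)-f_*).
\]
If $\gamma\ge1$, a global minimizer $\theta$ of $h$ is a critical point that satisfies this inequality. So the left side in Lemma \ref{kacrice} is at least $\Prb(\gamma\ge1)>\frac17$.

Now fix $\theta$ and condition on $\nabla h(\theta)=0$. The variable $\zeta(\theta_*)-\zeta(\theta)$ remains centered Gaussian, and its variance does not increase. Its standard deviation is thus at most $\sqrt{mf(\theta)+1}+\sqrt{mf_*+1}$. The ratio of $m(f(\theta)-f_*)$ to this number is $u(\theta)$, so $E$ has conditional probability at most $e^{-u(\theta)^2/2}$. By the Cauchy--Schwarz inequality and Proposition \ref{gauss}, the integrand in Lemma \ref{kacrice} is at most $e^{O(K)}we^{-u^2/4}$.
\end{proof}

\begin{proposition}\label{prior}
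For each $\theta$ there is an operator $\tau(\theta)>0$ on $m$ copies such that, for every $\rho$ and $\sigma=\rho^{\otimes m}$,
\[
\tr\sigma\tau(\theta)\le e^{O(K)}w(\theta),\qquad\tr\sigma\ln\tau(\theta)\ge\ln w(\theta)-O(K).
\]
\end{proposition}

\begin{proof}
We construct a measurement on $m$ copies, with finitely many outcomes $\hat Q>0$, such that
\begin{equation}\label{moment}
\E\,d(\hat Q,Q_m)^D\le e^{O(K)}.
\end{equation}
Let $E_{\hat Q}$ be its POVM elements and set $\tau(\theta)=\sum\kappa(\hat Q)E_{\hat Q}$. The first claim then follows from (\ref{lip}) and (\ref{moment}). The operator Jensen inequality \cite{HP} gives $\ln\tau(\theta)\ge\sum\ln\kappa(\hat Q)\,E_{\hat Q}$. Hence $\tr\sigma\ln\tau(\theta)\ge\ln w(\theta)-\ln\E\,d(\hat Q,Q_m)^D$, which is the second claim.

\emph{Step 1: one direction.} Given $v$, $r\geq 1$, $\alpha\in(0,1)$ and $L\ge1$, measure $A_v$ on $\lceil rL/\alpha^2\rceil$ copies. The outcomes are bounded by $\beta=B|v|$, with first and second moments $\mu=\tr\rho A_v$ and $\Gamma=\tr\rho A_v^2$. By Bernstein's concentration inequality, with probability at least $1-4e^{-L}$ the empirical moments satisfy
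\[
r|\hat\mu-\mu|=O(\alpha\sqrt{r\Gamma}+\alpha^2\beta),\qquad r|\hat\Gamma-\Gamma|=O(\alpha\beta\sqrt{r\Gamma}+\alpha^2\beta^2).
\]
Then $r^2\hat\mu^2+r\hat\Gamma+\beta^2$ estimates $Q_r(v)=r^2\mu^2+r\Gamma+\beta^2$ with relative error $O(\alpha)$.

\emph{Step 2: refining a rough estimate.} Given $Q'>0$, choose a $Q'$-orthonormal basis $v_1,\dots,v_q$. Apply Step 1 to the $q^2$ nonzero vectors $v_i\pm v_j$, $i\le j$, with $\alpha$ a small constant times $1/q$. Polarization gives an estimate $\tilde Q$ of $Q_r$, using $O(q^4rL)$ copies. Suppose that $d(Q',Q_r)\le12$. Then $Q_r(v_i\pm v_j)\le48$. Except with probability $4q^2e^{-L}$, every entry of $\tilde Q-Q_r$ in this basis is therefore at most $1/(24q)$ in absolute value. In that case $\pm(\tilde Q-Q_r)\le Q'/24\le Q_r/2$, so $d(\tilde Q,Q_r)\le2$ and $d(\tilde Q,Q')\le24$.

\emph{Step 3: doubling.} Start from $\hat Q_0=B^2I$. For $j=1,\dots,s$, run Step 2 on fresh copies with $Q'=\hat Q_{j-1}$ and $r=2^j$, choosing $L$ so that $4q^2e^{-L}=200^{-D(s-j+1)}$. Set $\hat Q_j=\tilde Q$ if $\tilde Q>0$ and $d(\tilde Q,Q')\le24$, and set $\hat Q_j=Q'$ otherwise. Since $L=O(q(s-j+1))$, the total number of copies is at most $c_1q^52^s$ for a universal $c_1\geq1$. Take the largest $s\ge1$ for which this is at most $m$. If there is none, take $s=0$ and use no copies. Output $\hat Q=\hat Q_s$.

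As long as no stage has failed, $d(\hat Q_j,Q_{2^j})\le3$. By (\ref{scale}), the hypothesis of Step 2 then holds at the next stage. Any stage, failed or not, multiplies this distance by at most $24\cdot4=96$. A first failure at stage $j$ thus leaves a final distance of at most $3\cdot96^{s-j+1}$, and
\[
\E\,d(\hat Q,Q_{2^s})^D\le3^D\Big(1+\sum_{l\ge1}(96/200)^{Dl}\Big)\le2\cdot3^D .
\]
Finally, $1\le m/2^s\le2c_1q^5$, so $d(Q_{2^s},Q_m)\le(2c_1q^5)^2$ by (\ref{scale}). Since $q\le2D^2$, this proves (\ref{moment}).
\end{proof}

\section{Exponential weights with an operator prior}

\begin{proposition}\label{weights}
Let $Z$ be a finite set and $\lambda\in(0,\frac12]$. For $z\in Z$, let $0\le A_z\le I$, and let $\tau_z>0$ act on an additional register. There is a measurement on this register and $m$ copies, with outcome $\hat z\in Z$, with the following property. For every input $\sigma\otimes\rho^{\otimes m}$ and every probability vector $\pi$ on $Z$,
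\[
\E f(\hat z)\le(1+\lambda)\sum_z\pi_zf(z)+\frac{\mathcal K}{\lambda m},
\]
where $f(z)=\tr\rho A_z$ and $\mathcal K=\ln\sum_z\tr\sigma\tau_z+\sum_z\pi_z(\ln\pi_z-\tr\sigma\ln\tau_z)$.
\end{proposition}

\begin{proof}
For $0\le t\le m$ define
\[
T_{z,t}=\tau_z\otimes(I-\lambda A_z)^{\otimes t},\qquad S_t=\sum_zT_{z,t},\qquad M_{z,t}=\int_0^\infty(S_t+s)^{-1}T_{z,t}(S_t+s)^{-1}ds .
\]
The operators $M_{z,t}$ are positive and their sum over $z$ is $I$. The measurement picks $t\in\{0,\dots,m-1\}$ uniformly and applies $\{M_{z,t}\}_z$.

The logarithm is operator concave, so it lies below its tangent: if $S>0$ and $S+X>0$, then
\[
\ln(S+X)\le\ln S+\int_0^\infty(S+s)^{-1}X(S+s)^{-1}ds.
\]
Since $S_{t+1}=S_t\otimes I-\lambda\sum_zT_{z,t}\otimes A_z$, we get
\[
\ln S_{t+1}\le(\ln S_t)\otimes I-\lambda\sum_zM_{z,t}\otimes A_z .
\]
Let $\Psi_t=\tr[(\sigma\otimes\rho^{\otimes t})\ln S_t]$. Taking expectations and summing over $t$ gives $\lambda m\,\E f(\hat z)\le\Psi_0-\Psi_m$.

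By Jensen's inequality, $\Psi_0\le\ln\sum_z\tr\sigma\tau_z$. By operator monotonicity and concavity, $\ln S_m\ge\sum_{z:\pi_z>0}\pi_z\ln(T_{z,m}/\pi_z)$. Also $\ln(I-\lambda A_z)\ge-\lambda(1+\lambda)A_z$. Therefore
\[
\Psi_m\ge\sum_z\pi_z\big(\tr\sigma\ln\tau_z-\ln\pi_z-m\lambda(1+\lambda)f(z)\big),
\]
and the claim follows.
\end{proof}

\section{Two families of hard circuits}

The first construction adapts Lupanov's table lookup \cite{Lupanov}. The second is modelled on the detecting matrices used in coin weighing \cite{Lindstrom}, and its circuit uses the tree traversal known as unary iteration \cite{Babbush}.

\begin{proposition}\label{families}
There are constants $G_0,c_0>0$ such that, for $G_0\le G\le2^{c_0n}$, the following exist.
\begin{enumerate}
\item A phase family of length $\Omega(G\ln n)$ whose phases are independent and uniform in $\{0,\pi\}$.
\item A phase family of length $M=\Omega(G\ln G)$ for which $M^{-1/2}\sum_a\ket a$ can be prepared with at most $G/2-1$ gates.
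\end{enumerate}
\end{proposition}

\begin{proof}
We choose a small constant $c_2$, then $c_0$ small enough, then $G_0$ large enough. The last condition also makes $n$ large. We call the last qubit the probe. Every address holds $0$ on all qubits not mentioned below, and these serve as work space. A gate on $O(1)$ qubits costs $O(1)$ two-qubit gates.

For part one, let
\[
l=\lfloor\log_2(n/4)\rfloor,\qquad r=\lfloor c_2\min\{n,G\}\rfloor,\qquad T=\lfloor G/\min\{n,G\}\rfloor .
\]
Either $T=1$, or $G>n$ and $T\le2^{c_0n}$. In both cases $\lceil\log_2T\rceil\le r$. An address is a triple $(t,i,j)$ with $1\le t\le T$, $1\le i\le r$ and $1\le j\le l$. It is stored in three registers. The first holds $t$ in binary. The second has $r$ qubits, with a single $1$ in position $i$. The third has one qubit for each $s\in\{0,1\}^l$, and this qubit holds the bit $s_j$.

Draw independent uniform strings $s(t,i)\in\{0,1\}^l$. For each $t$, the circuit computes a flag that equals $1$ when the first register holds $t$ and the probe is $1$. For each $i$, it then applies a doubly controlled $Z$ to the flag, qubit $i$ of the second register and qubit $s(t,i)$ of the third. It then uncomputes the flag. The address $(t,i,j)$ acquires the phase $\pi s(t,i)_j$. The circuit has $O(Tr)\le G/2$ gates and uses at most $n/4+O(r)\le n$ qubits. The length is $Trl=\Omega(G\ln n)$.

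For part two, let $l=\lfloor\log_2(c_2G)\rfloor$ and draw independent uniform angles $\theta_s$, $s\in\{0,1\}^l$. For $0\le j\le l$ and $z\in\{0,1\}^l$, define
\begin{equation}\label{butterfly}
\varphi_j(z)=\sum_s\theta_s\prod_{t\le j}(-1)^{z_ts_t}\prod_{t>j}\mathbf 1[s_t=z_t]\pmod{2\pi}.
\end{equation}
The addresses are the pairs $(j,z)$ with $j<l$ and $z_{j+1}=0$, ordered by decreasing $j$. The phase of $(j,z)$ is $\varphi_j(z)$. There are $M=l2^{l-1}=\Omega(G\ln G)$ addresses.

For an address $(j,z)$, let $z'$ be $z$ with bit $j+1$ flipped. Then
\[
\varphi_{j+1}(z)=\varphi_j(z)+\varphi_j(z'),\qquad\varphi_{j+1}(z')=\varphi_j(z)-\varphi_j(z').
\]
This map preserves the uniform measure on $\T^2$, and $\varphi_0=\theta$. Hence each vector $\varphi_j$ is uniformly distributed. Adding $\pi$ to both $\varphi_j(z)$ and $\varphi_j(z')$ preserves the law of $\varphi_j$. It changes neither the higher levels nor the phase of any other address of level $j$. This is the required invariance.

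Store the address as $1^j0^{l-j}$ followed by $z$. For given $s_t$, the $t$-th factor in (\ref{butterfly}) lies in $\{0,\pm1\}$ and depends on two address qubits. The circuit traverses the binary tree of prefixes of $s$ depth first. At depth $t$ it keeps the product of the first $t$ factors in two work qubits, which it computes on the way down and uncomputes on the way up. At the leaf $s$, controlled on the probe, it applies the phase $\theta_s$ times the full product. Each edge and each leaf costs $O(1)$ gates. In total there are $O(2^l)\le G/2$ gates on $O(l)\le n$ qubits.

Finally, a chain of controlled rotations prepares the uniform superposition of the strings $1^j0^{l-j}$, $0\le j<l$. For each $t$, apply a Hadamard gate to $z_t$ unless $t=j+1$, a condition that depends on at most two qubits. This prepares $M^{-1/2}\sum_a\ket a$ with $O(l)\le G/2-1$ gates.
\end{proof}

\end{document}
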